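\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\phi}}
\newcommand{\thinf}{\bm{\theta}^{\infty}_{\lambda}}
\newcommand{\be}{\bm{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bTh}{\mathbf{\Theta}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}

\title{A Short Convergence Proof for\\ Byzantine-Resilient Decentralized TD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

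\begin{document}
\maketitle

\begin{abstract}
This paper revisits decentralized temporal-difference (TD) learning on a directed network in which some agents are Byzantine. Wu, Shen, Chen and Ling gave a finite-time error bound for TD($\lambda$) with coordinate-wise trimmed mean aggregation. We give a short, self-contained proof of this bound. The main observation is that trimming never enlarges the box spanned by the averages of $M$ honest parameters, where $M$ is the smallest number of values that an agent averages. Following this box removes the need for mixing matrices and their infinite products. We recover the original consensus bound, reduce the constant in the asymptotic error, and remove the logarithmic factors from the rate. One definition in the original statement needs a correction: the rate parameter must be taken from the symmetric part of the mean TD matrix. We show by example that its smallest singular value does not work in general.
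\end{abstract}

\section{Introduction}

A basic task in reinforcement learning is to estimate the value of a fixed policy from a trajectory of states and rewards. On large state spaces, the standard method is TD($\lambda$) with linear function approximation \cite{sutton,tvr}. In the multi-agent version, the rewards are private, and the agents average their parameters over a network in order to learn the value of the mean reward.

A single agent that sends false messages can move such an average anywhere. To withstand these Byzantine agents, Wu, Shen, Chen and Ling \cite{wu} introduced Byrd-TD($\lambda$), which replaces the average by a coordinate-wise trimmed mean. Their main theorem bounds the mean-square error by terms that vanish at an explicit rate, plus a term of order $D_\cG\delta^2$. Here $\delta$ measures the disagreement among the rewards, and $D_\cG$ compares the number of honest agents with the number of values that survive trimming.

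The difficulty is that trimming does not preserve the mean of the honest parameters. The mean can move by as much as the consensus error, which has the same order as a TD step and carries a large network-dependent constant. The proof in \cite{wu} therefore follows a weighted mean. It represents trimming by stochastic matrices, verifies six conditions on them, and takes the weights from the limits of their infinite products. It then imports a finite-time estimate for centralized TD($\lambda$). We follow a box determined by the current parameters instead, and need none of these steps.

\subsection{Related works}

The closest work is \cite{wu}, and we know of no other proof of its main theorem. Its matrix representation goes back to Vaidya \cite{vaidya}, and the same route is used in resilient optimization \cite{su,resist}. Lin, Gupta and Liu \cite{lin} analyze linear stochastic approximation with a given sequence of row-stochastic matrices, also through a weighted mean. Under trimming, such weights depend on later samples, which complicates conditioning on the past. Other analyses change the hypotheses, by requiring a small contraction constant of the aggregation rule \cite{wcl} or by weakening the attack model \cite{lee}.

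For TD learning without attacks, finite-time bounds under Markovian sampling appear in \cite{bhandari,srikant,doan}, and Mitra \cite{mitra} gives a short single-agent proof. We treat the sampling noise by the classical perturbed Lyapunov function method, also called the Poisson equation method \cite{bmp,ky}. See \cite{haque} for a recent finite-time use.

We also borrow from the literature on approximate agreement. Comparing trimmed values with honest order statistics is classical \cite{dolev}. Lemma~\ref{lem:trim}(b) and the cut condition in the proof of Lemma~\ref{lem:W} are from Vaidya, Tseng and Liang \cite{vtl}. The potential in Lemma~\ref{lem:W} condenses the multi-step set-counting arguments of \cite{vtl,leblanc} into one step. Cambus and Melnyk \cite{cambus} use a box spanned by subset averages to design agreement protocols. We have not seen such a box used as the state of a stochastic approximation argument.

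\subsection{Our contributions}

1. We prove the consensus and convergence theorems of \cite{wu} with four short lemmas and two scalar inductions. The only outside result used in these proofs is the geometric mixing of a finite Markov chain.

2. The proof improves the rates $O(\ln k/k)$ and $O(\ln^2k/k)$ to $O(1/k)$, and the numerical factor in the asymptotic error from $16$ to $12$.

3. We correct the definition of the rate parameter, and show that the theorem is false without a correction (Remark~\ref{rem:sigma} and Appendix~\ref{app:sigma}).

\section{Byzantine-resilient Decentralized TD}

This section recalls the model and the algorithm of \cite{wu}, and records the two properties of trimming that we need.

\subsection{Preliminaries}

A directed graph $\cG$ without self-loops connects a set $\cN$ of $N$ honest agents and some Byzantine agents. Honest agent $n$ has $N_n$ honest and $B_n$ Byzantine in-neighbors. All agents observe a Markov chain $s^0,s^1,\dots$ on a finite set $\mathcal S$ with transition matrix $\mathcal P$. At step $k$, agent $n$ receives the reward $r_n^k=\mathcal R_n(s^k,s^{k+1})$. A bar denotes an average over $\cN$; for example, $\bar r^k=\frac1N\sum_{n\in\cN}r_n^k$.

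For a discount $\gamma\in(0,1)$, the value function is $\mathcal V(s)=\E[\sum_{k\ge0}\gamma^k\bar r^k\mid s^0=s]$. It is approximated by $\bph(s)^\top\bth$ with $\bth\in\R^D$, where the $D$ coordinates of $\bph$ are linearly independent functions on $\mathcal S$. Norms are Euclidean norms or the induced operator norms.

\subsection{Decentralized TD($\lambda$) with trimmed mean}

Fix $\lambda\in[0,1]$. The eligibility trace and the local increments are
\[
\bm z^k=\sum_{i=0}^k(\gamma\lambda)^i\bph(s^{k-i}),\qquad
\bm g_n^k(\bth)=\bA^k\bth+r_n^k\bm z^k,\qquad
\bA^k=\bm z^k\big(\gamma\bph(s^{k+1})-\bph(s^k)\big)^\top .
\]
Each honest agent starts at the same point $\bth^0$ and has an integer trimming number $q_n$. Throughout the paper, $B_n\le q_n<N_n/3$.

At step $k$, agent $n$ receives $\bth_m^k$ from each honest in-neighbor $m$ and an arbitrary vector from each Byzantine in-neighbor. In each coordinate, it drops the $q_n$ largest and the $q_n$ smallest messages, and averages the rest together with its own value. Calling the result $\bm y_n^k$, it sets
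\begin{equation}\label{eq:update}
\bth_n^{k+1}=\bm y_n^k+\eta_k\,\bm g_n^k(\bth_n^k),
\end{equation}
where $\eta_k>0$ is the step size. The average has $M_n=N_n+B_n-2q_n+1$ terms, and $2\le M_n\le N$. We write
\[
M=\min_n M_n,\qquad \alpha=\frac1{\max_n M_n}\le\frac12,\qquad D_\cG=\frac NM-1 .
\]

Byzantine agents may collude, randomize, and send different messages to different neighbors, but they cannot foresee the chain. Formally, let $\cF^k$ be generated by $s^0,\dots,s^k$ and all messages sent before step $k$. Given $\cF^k$, the state $s^{k+1}$ has law $\mathcal P(s^k,\cdot)$. Each $\bth_n^k$ is $\cF^k$-measurable.

\subsection{What does trimming preserve?}

Consider one coordinate at one step. Let $x\in\R^\cN$ list the honest values and let $y\in\R^\cN$ list the resulting trimmed means. Let $u(x)$ be the average of the $M$ largest entries of $x$.

\begin{Lemma}\label{lem:trim}
The following hold for every $n\in\cN$, and also with $(-x,-y)$ in place of $(x,y)$.
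\begin{enumerate}
\item[(a)] $y_n\le u(x)$.
\item[(b)] $y_n\le\alpha x_m+(1-\alpha)\max x$ for $m=n$, and for at least one $m$ among any $q_n+1$ honest in-neighbors of $n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
At least $j$ of the $q_n+j$ largest messages are honest. Hence the $j$-th largest retained message is at most the $j$-th largest honest message. So $y_n$ is at most an average of $x$ over $M_n\ge M$ distinct agents, which gives (a).

In particular, each term averaged in $y_n$ is at most $\max x$, and each has weight at least $\alpha$. One term is $x_n$. Another is the smallest retained message, and at most $q_n$ messages lie strictly below it. This gives (b). Finally, trimming commutes with a change of sign.
\end{proof}

Part (a) will determine the asymptotic error, and part (b) will give consensus.

\section{Theoretical Analysis}

We first describe the target of the iteration and then state the results. Complete proofs follow in Section~\ref{sec:proofs}.

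\subsection{Stationary point}

\begin{Assumption}[Markov chain]\label{as:chain}
$\mathcal P$ is irreducible and aperiodic.
\end{Assumption}

The chain then has a stationary distribution $\rho$, and there are $c_0>0$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:mix}
\textstyle\sum_{s'}|\mathcal P^j(s,s')-\rho(s')|\le c_0\kappa^j\qquad\text{for all } s\in\mathcal S,\ j\ge0;
\end{equation}
see \cite[Theorem 4.9]{lp}. Write $\bar{\bm g}^k(\bth)=\bA^k\bth+\bar{\bm b}^k$, where $\bar{\bm b}^k=\bar r^k\bm z^k$. The limits $\bA^*=\lim_k\E\bA^k$ and $\bar{\bm b}^*=\lim_k\E\bar{\bm b}^k$ exist, and $\bm v^\top\bA^*\bm v<0$ for all $\bm v\ne\bm0$ \cite{tvr}. Thus $\bar{\bm g}^*(\bth)=\bA^*\bth+\bar{\bm b}^*$ has a unique zero $\thinf$, and there exists $\sigma>0$ with
\begin{equation}\label{eq:sigma}
2\,\bm v^\top\bA^*\bm v\le-\sigma\|\bm v\|^2\qquad\text{for all }\bm v\in\R^D .
\end{equation}
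We fix any such $\sigma$.

\subsection{Main results}

The remaining assumptions are also those of \cite{wu}.

\begin{Assumption}[Reward variation]\label{as:reward}
$\frac1N\sum_{n\in\cN}(\mathcal R_n(s,s')-\bar{\mathcal R}(s,s'))^2\le\delta^2$ for every transition $s\to s'$.
\end{Assumption}

\begin{Assumption}[Features]\label{as:feature}
$\|\bph(s)\|\le1$ for every $s\in\mathcal S$.
\end{Assumption}

\begin{Assumption}[Connectivity]\label{as:graph}
Delete the Byzantine agents from $\cG$, and then any $q_n$ incoming edges at each $n\in\cN$. The remaining graph always has a node from which every node can be reached.
\end{Assumption}

Fix any $\mu\in[1-\alpha^{2N},1)$, and put
\[
L=\frac{1+\gamma}{1-\gamma\lambda},\qquad \Delta=\frac{\delta}{1-\gamma\lambda},\qquad
C_1=128N^2\Delta^2,\qquad \mu_\cG=\frac1{1-\mu}.
\]
The first result is the consensus bound \cite[Theorem 1]{wu}.

\begin{Theorem}\label{thm:consensus}
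Under Assumptions \ref{as:reward}--\ref{as:graph}, suppose that for all $k\ge0$,
\begin{equation}\label{eq:steps}
16N^2L^2\eta_k^2\le\frac{1-\mu}2,\qquad 1\le\Big(\frac{\eta_k}{\eta_{k+1}}\Big)^2\le\frac4{3+\mu}.
\end{equation}
Then on every sample path and for all $k\ge0$,
\[
\frac1N\sum_{n\in\cN}\|\bth_n^k-\bar\bth^k\|^2\le\frac12C_1\mu_\cG\,\eta_k^2 .
\]
\end{Theorem}

The second result is the main theorem \cite[Theorem 2]{wu}.

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{as:chain}--\ref{as:graph}, fix any $\eta>0$ and $C_3>0$. Let $\epsilon=\sigma\eta/2$ and $\eta_k=\eta/(k+k^0)$. For every sufficiently large integer $k^0$, every attack, and all $k\ge0$,
\begin{equation}\label{eq:main}
\frac1N\sum_{n\in\cN}\E\|\bth_n^{k+1}-\thinf\|^2\le
C_1\mu_\cG\,\eta_k^2+\frac{C_2}{(k+k^0)^\epsilon}+C_3\varphi_\epsilon(k)+C_4\frac{D_\cG\delta^2}{(1-\gamma\lambda)^2},
\end{equation}
where $C_2=2(k^0)^\epsilon\|\bth^0-\thinf\|^2$, $C_4=12/\sigma^2$, and
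\[
\varphi_\epsilon(k)=
\begin{cases}
\dfrac{2\eta}{(\epsilon-1)^2}\,\dfrac{(\epsilon-1)\ln((k+1+k^0)/\eta)+1}{k+1+k^0},&\epsilon>1,\\[3mm]
\eta\,\dfrac{\ln^2((k+k^0)/\eta)}{k+k^0},&\epsilon=1,\\[3mm]
\dfrac{\eta\,((1-\epsilon)\ln(k^0/\eta)-1)}{(k^0-1)(1-\epsilon)^2}\Big(\dfrac{k^0-1}{k+k^0}\Big)^{\epsilon},&\epsilon<1.
\end{cases}
\]
Moreover, $C_3\varphi_\epsilon(k)$ may be replaced by $C\psi_k$, where $C$ is independent of $k$, $k^0$ and the attack, and
\[
\psi_k=\frac1{k^0}\Big(\frac{k^0}{k+k^0}\Big)^{\min\{1,\epsilon\}}.
\]
\end{Theorem}

This bounds the expected approximation error $F(\bth)=\frac12\sum_s\rho(s)(\bph(s)^\top\bth-\mathcal V(s))^2$ as well.

\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{thm:main},
\[
\limsup_{k\to\infty}\frac1N\sum_{n\in\cN}\E F(\bth_n^k)\le C_4\frac{D_\cG\delta^2}{(1-\gamma\lambda)^2}+2\,\frac{1-\gamma\lambda}{1-\gamma}\min_{\bth}F(\bth).
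\]
\end{Corollary}

\begin{Remark}[The rate parameter]\label{rem:sigma}
In \cite{wu}, the smallest singular value $\sigma_{\min}$ of $\bA^*$ stands in place of $\sigma$, and the proof gives $C_4=16/\sigma_{\min}^2$. It enters through a quoted one-step contraction by $1-\sigma_{\min}\eta_k$. For the mean update, to first order in $\eta_k$, that contraction is exactly \eqref{eq:sigma} with $\sigma=\sigma_{\min}$. Whenever this holds, for instance when $\bA^*$ is symmetric, Theorem~\ref{thm:main} gives the printed statement with a smaller $C_4$.

The printed statement leaves $C_2,C_3,C_4$ unspecified, so it also follows whenever $D_\cG\delta^2>0$. Indeed, take any $\sigma$ satisfying \eqref{eq:sigma}, raise $C_4$ to $16/\sigma^2$, and enlarge $C_2$ to cover finitely many $k$. In the remaining case the printed statement can be false, as Appendix~\ref{app:sigma} shows.
\end{Remark}

\begin{Remark}[Dependence on the network]\label{rem:mu}
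Our range for $\mu$ contains the value used in \cite{wu} whenever that value is below $1$; see Appendix~\ref{app:mu}. The constant $C$ depends on the network, and so does the threshold for $k^0$, as in \cite{wu}. The asymptotic error depends on the network only through $D_\cG$.
\end{Remark}

\section{Proofs of Main Results}\label{sec:proofs}

For a matrix $\bX\in\R^{N\times D}$ with rows $\bm x_n$ and columns $\bX_d$, let $\sd(\bX)=(\frac1N\sum_n\|\bm x_n-\bar{\bm x}\|^2)^{1/2}$. Let $\bTh^k$ have rows $\bth_n^k$, and let $\bG^k$ have rows $\bm g_n^k(\bth_n^k)$.

The mean row of $\bG^k$ is $\bar{\bm g}^k(\bar\bth^k)$, and row $n$ differs from it by $\bA^k(\bth_n^k-\bar\bth^k)+(r_n^k-\bar r^k)\bm z^k$. Assumption~\ref{as:feature} gives $\|\bm z^k\|\le1/(1-\gamma\lambda)$ and $\|\bA^k\|\le L$. With Assumption~\ref{as:reward}, we get
\begin{equation}\label{eq:sdG}
\sd(\bG^k)\le L\sd(\bTh^k)+\Delta .
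\end{equation}

\subsection{The box of averages}

Define the box
\[
K(\bX)=\prod_{d=1}^D\big[-u(-\bX_d),\,u(\bX_d)\big].
\]
Its $d$-th side runs from the smallest to the largest average of $M$ entries of $\bX_d$.

\begin{Lemma}\label{lem:box}
The box $K(\bX)$ contains $\bar{\bm x}$ and lies within distance $\sqrt{D_\cG}\,\sd(\bX)$ of $\bar{\bm x}$. Moreover,
\begin{equation}\label{eq:box}
K(\bTh^{k+1})\subseteq K(\bTh^k)+\eta_kK(\bG^k).
\end{equation}
\end{Lemma}

\begin{proof}
Clearly $-u(-x)\le\bar x\le u(x)$ for $x\in\R^\cN$. If $|S|=M$, then $\bm1_S/M-\bm1/N$ is orthogonal to $\bm1$ and has squared norm $1/M-1/N=D_\cG/N$. By Cauchy--Schwarz,
\[
\Big(\frac1M\sum_{n\in S}x_n-\bar x\Big)^2\le\frac{D_\cG}N\sum_{n\in\cN}(x_n-\bar x)^2 .
\]
Summing over the coordinates proves the first claim.

The function $u$ is a maximum of linear functions, and Lemma~\ref{lem:trim}(a) gives $u(y)\le u(x)$. Hence $u(y+\eta_kg)\le u(x)+\eta_ku(g)$ for every $g\in\R^\cN$. Applying this to each coordinate of \eqref{eq:update}, with both signs, proves \eqref{eq:box}.
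\end{proof}

\subsection{Consensus}

For $x\in\R^\cN$ and nonempty $S,T\subseteq\cN$, write $\osc(x)=\max x-\min x$ and $\Gamma_{S,T}(x)=\min_Sx-\max_Tx$. Define
\[
W(x)=\max_{S,T\text{ disjoint, nonempty}}\frac{\Gamma_{S,T}(x)}{h_{|S|+|T|}},\qquad h_j=1-\alpha^{N+1-j}.
\]
We have $\frac12\le h_j\le1$ for $j\le N$, and $\Gamma_{S,T}(x+v)\le\Gamma_{S,T}(x)+\osc(v)$. Therefore
\begin{equation}\label{eq:Wprop}
\osc(x)\le h_2W(x)\le W(x),\qquad W(x+v)\le W(x)+2\osc(v),
\end{equation}
where the first inequality comes from taking $S$ and $T$ to be singletons.

\begin{Lemma}\label{lem:W}
For $x$ and $y$ as in Lemma~\ref{lem:trim}, $W(y)\le(1-\alpha^N)W(x)$.
\end{Lemma}

\begin{proof}
Fix disjoint nonempty $S,T$, and let $j=|S|+|T|$. Some agent $n$ in one of these sets has more than $q_n$ honest in-neighbors outside its own set. Otherwise, in Assumption~\ref{as:graph} we could delete all edges entering $S$ and all edges entering $T$, and no node would reach both sets. Since $\Gamma_{S,T}(x)=\Gamma_{T,S}(-x)$, we may assume $n\in S$.

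Lemma~\ref{lem:trim}(b) now gives an honest $m\notin S$ such that
\[
\min_Sy\le\alpha\min_{S\cup\{m\}}x+(1-\alpha)\max x,\qquad
\max_Ty\ge\alpha\max_Tx+(1-\alpha)\min x .
\]
Also $\Gamma_{S\cup\{m\},T}(x)\le h_{j+1}W(x)$. This holds by definition if $m\notin T$; if $m\in T$, the left side is nonpositive and the right side is nonnegative. Subtracting the two displayed inequalities and using \eqref{eq:Wprop},
\[
\Gamma_{S,T}(y)\le\big(\alpha h_{j+1}+(1-\alpha)h_2\big)W(x)=\big(h_j-(1-\alpha)\alpha^{N-1}\big)W(x).
\]
This is at most $(1-\alpha^N)h_jW(x)$, because $1-\alpha\ge\alpha$ and $h_j\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consensus}]
Let $\nu=\sqrt{1-\mu}\le\alpha^N$. By \eqref{eq:steps}, $2NL\eta_k\le\nu/2$ and $\eta_{k+1}\ge(1-\nu/4)\eta_k$. Since $\osc(x)^2\le2\sum_n(x_n-\bar x)^2$ and $N\ge2$, every $\bX$ satisfies
\[
\sd(\bX)\le\Big(\sum_d\osc(\bX_d)^2\Big)^{1/2}\le N\sd(\bX).
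\]
Put $W_k=(\sum_dW(\bTh^k_d)^2)^{1/2}$, so that $\sd(\bTh^k)\le W_k$ and $W_0=0$. Lemma~\ref{lem:W}, \eqref{eq:Wprop}, the triangle inequality in $\R^D$ and \eqref{eq:sdG} give
\[
W_{k+1}\le(1-\nu)W_k+2N\eta_k(LW_k+\Delta)\le(1-\nu/2)W_k+2N\Delta\eta_k .
\]
If $W_k\le8N\Delta\eta_k/\nu$, then $W_{k+1}\le(1-\nu/4)\,8N\Delta\eta_k/\nu\le8N\Delta\eta_{k+1}/\nu$. By induction,
\[
\sd(\bTh^k)^2\le64N^2\Delta^2\eta_k^2/\nu^2=\tfrac12C_1\mu_\cG\eta_k^2 .\qedhere
\]
\end{proof}

\subsection{Convergence}

From now on, the constants in $O(\cdot)$ are deterministic and independent of the time indices, of $k^0$, and of the attack. We need one standard consequence of mixing.

\begin{Lemma}\label{lem:mix}
$\sum_{j\ge k}\big(\|\E[\bA^j\mid\cF^k]-\bA^*\|+\|\E[\bar{\bm b}^j\mid\cF^k]-\bar{\bm b}^*\|\big)=O(1)$.
\end{Lemma}

\begin{proof}
Enlarge $\kappa$ in \eqref{eq:mix} so that $\gamma\lambda<\kappa<1$. With $\bm f(s,s')=(\gamma\bph(s')-\bph(s),\bar{\mathcal R}(s,s'))\in\R^{D+1}$,
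\[
[\bA^j\ \ \bar{\bm b}^j]=\sum_{i=0}^j(\gamma\lambda)^i\,\bph(s^{j-i})\bm f(s^j,s^{j+1})^\top .
\]
The matrices $\mathbf H_i(s)=\E[\bph(s^0)\bm f(s^i,s^{i+1})^\top\mid s^0=s]$ are uniformly bounded. Let $\mathbf H_i^*=\sum_s\rho(s)\mathbf H_i(s)$. For $i\le j-k$, the Markov property and \eqref{eq:mix} show that the $i$-th summand has conditional mean
\[
(\gamma\lambda)^i\,\E[\mathbf H_i(s^{j-i})\mid\cF^k]=(\gamma\lambda)^i\mathbf H_i^*+O(\kappa^{j-k}).
\]
The terms with $i>j-k$ total $O(\kappa^{j-k})$. Hence
\[
\E\big[[\bA^j\ \ \bar{\bm b}^j]\mid\cF^k\big]=\sum_{i\ge0}(\gamma\lambda)^i\mathbf H_i^*+O\big((j-k+1)\kappa^{j-k}\big).
\]
Taking expectations and letting $j\to\infty$ identifies the series as $[\bA^*\ \ \bar{\bm b}^*]$. The errors are summable over $j\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k^0$ large enough that \eqref{eq:steps} holds; then $\eta_k\le1$. Put
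\[
\be^k=\bar\bth^k-\thinf,\qquad \beta=\sqrt{D_\cG}\,\Delta,\qquad U^k=\max_{\bm w\in K(\bTh^k)}\|\bm w-\thinf\|^2 .
\]

\emph{Step 1: motion of the box.}
By Lemma~\ref{lem:box}, every point of $K(\bTh^{k+1})$ has the form $\bm w+\eta_k\bm v$ with $\bm w\in K(\bTh^k)$ and $\bm v\in K(\bG^k)$. By the same lemma, Theorem~\ref{thm:consensus} and \eqref{eq:sdG}, all points of these two boxes satisfy
\[
\|\bm w-\bar\bth^k\|=O(\eta_k),\qquad \|\bm v-\bar{\bm g}^k(\bar\bth^k)\|\le\beta+O(\eta_k).
\]
In particular $\|\bm v\|=O(1+\|\be^k\|)$. Since $\bar\bth^{k+1}\in K(\bTh^{k+1})$, we obtain
\begin{equation}\label{eq:slow}
\|\be^{k+1}-\be^k\|=O(\eta_k)(1+\|\be^k\|),\qquad U^k=\|\be^k\|^2+O(\eta_k)(1+\|\be^k\|^2).
\end{equation}
Thus each $\be^k$ is a bounded random variable, and all expectations below are finite. Expanding $\|\bm w-\thinf+\eta_k\bm v\|^2$ gives
\[
U^{k+1}\le U^k+2\eta_k\langle\be^k,\bar{\bm g}^k(\bar\bth^k)\rangle+2\eta_k\beta\|\be^k\|+O(\eta_k^2)(1+\|\be^k\|^2).
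\]
Let $\xi^k(\bth)=2\langle\bth-\thinf,\bar{\bm g}^k(\bth)-\bar{\bm g}^*(\bth)\rangle$. Using $\bar{\bm g}^*(\bar\bth^k)=\bA^*\be^k$, \eqref{eq:sigma}, and $2\beta\|\be^k\|\le\frac\sigma4\|\be^k\|^2+\frac{4\beta^2}\sigma$, we find
\begin{equation}\label{eq:drift}
U^{k+1}\le U^k+\eta_k\Big(\xi^k(\bar\bth^k)-\frac{3\sigma}4\|\be^k\|^2+\frac{4\beta^2}\sigma\Big)+O(\eta_k^2)(1+\|\be^k\|^2).
\end{equation}

\emph{Step 2: cancelling the noise.}
Define $Q^k(\bth)=\sum_{j\ge k}\E[\xi^j(\bth)\mid\cF^k]$. By Lemma~\ref{lem:mix}, this is a polynomial in $\bth$ of degree at most two, with $\cF^k$-measurable coefficients of size $O(1)$. The identity $Q^k=\E[\xi^k+Q^{k+1}\mid\cF^k]$ holds coefficient by coefficient. As $\bar\bth^k$ is $\cF^k$-measurable,
\begin{equation}\label{eq:poisson}
\E\big[\xi^k(\bar\bth^k)+Q^{k+1}(\bar\bth^k)\big]=\E\,Q^k(\bar\bth^k).
\end{equation}
By \eqref{eq:slow} and $\eta_k-\eta_{k+1}=O(\eta_k^2)$,
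\begin{equation}\label{eq:shift}
\eta_{k+1}Q^{k+1}(\bar\bth^{k+1})=\eta_kQ^{k+1}(\bar\bth^k)+O(\eta_k^2)(1+\|\be^k\|^2).
\end{equation}
Set $E_k=\E\|\be^k\|^2$ and $\Lambda_k=\E[U^k+\eta_kQ^k(\bar\bth^k)]$. Add \eqref{eq:drift} and \eqref{eq:shift}, take expectations, and use \eqref{eq:poisson}:
\[
\Lambda_{k+1}\le\Lambda_k-\frac{3\sigma}4\eta_kE_k+\frac{4\beta^2}\sigma\eta_k+O(\eta_k^2)(1+E_k).
\]
By \eqref{eq:slow} and the bound on the coefficients of $Q^k$,
\begin{equation}\label{eq:equiv}
\Lambda_k=E_k+O(\eta_k)(1+E_k).
\end{equation}
Split $\frac34=\frac23+\frac1{12}$, and use \eqref{eq:equiv} to replace $E_k$ by $\Lambda_k$ in the first part. For large $k^0$, the second part absorbs all terms $O(\eta_k^2)E_k$. Write $t=k+k^0$ and $Z_k=\Lambda_k-6\beta^2/\sigma^2$. Since $\sigma\eta_k=2\epsilon/t$, there is a positive constant $c=O(1)$ such that
\begin{equation}\label{eq:rec}
Z_{k+1}\le\Big(1-\frac{4\epsilon}{3t}\Big)Z_k+\frac c{t^2},\qquad Z_0\le\|\be^0\|^2+\frac c{k^0}.
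\end{equation}

\emph{Step 3: solving the recursion.}
Take $k^0\ge4\epsilon/3$. We have $\psi_k\ge1/t$, and $1-a/t\le(t/(t+1))^a$ for all $a\ge0$. Hence
\[
\Big(1-\frac{4\epsilon}{3t}\Big)t^{-\epsilon}\le(t+1)^{-\epsilon},\qquad
\Big(1-\frac{4\epsilon}{3t}\Big)\psi_k\le\psi_{k+1}-\frac\epsilon{3t^2}.
\]
Induction in \eqref{eq:rec} therefore gives $Z_k\le\|\be^0\|^2(k^0/t)^\epsilon+c\max\{1,3/\epsilon\}\,\psi_k$. For large $k^0$, \eqref{eq:equiv} gives $E_k\le2\Lambda_k+O(\eta_k)$. Together with Theorem~\ref{thm:consensus}, this yields
\[
\frac1N\sum_{n\in\cN}\E\|\bth_n^k-\thinf\|^2=\E\big[\sd(\bTh^k)^2\big]+E_k
\le\frac12C_1\mu_\cG\eta_k^2+\frac{C_2}{t^\epsilon}+C\psi_k+\frac{12\beta^2}{\sigma^2},
\]
with $C=O(1)$. The right side decreases in $k$, so it also bounds the error at step $k+1$.

Finally, in each of the three cases defining $\varphi_\epsilon$, we have $\psi_k/\varphi_\epsilon(k)=O(1/\ln k^0)$ for large $k^0$, uniformly in $k$. So $C\psi_k\le C_3\varphi_\epsilon(k)$ once $k^0$ is large enough, which proves \eqref{eq:main}.
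\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assumption~\ref{as:feature} gives $F(\bth)\le\|\bth-\thinf\|^2+2F(\thinf)$, so it remains to bound $F(\thinf)$. By \cite{tvr}, the function $\bph^\top\thinf$ is fixed by $\Pi T^{(\lambda)}$. Here $\Pi$ is the orthogonal projection onto the span of the features in $L^2(\rho)$, and the TD($\lambda$) operator $T^{(\lambda)}$ is a contraction of $L^2(\rho)$ with fixed point $\mathcal V$ and modulus $\chi=\gamma(1-\lambda)/(1-\gamma\lambda)$. Pythagoras' theorem gives $F(\thinf)\le\min F+\chi^2F(\thinf)$. Now use $1-\chi^2\ge1-\chi=(1-\gamma)/(1-\gamma\lambda)$.
\end{proof}

\section{Conclusions}

We have given a short proof of the finite-time bound for Byrd-TD($\lambda$). Trimming cannot push the box of averages outward, so the box advances only through the honest increments. Consensus keeps its diameter at the scale of one step. The algorithm can then be analyzed like a single TD iteration whose increments are biased by at most $\sqrt{D_\cG}\,\delta/(1-\gamma\lambda)$. We have not optimized the consensus constant $\mu_\cG$, which remains at least exponential in $N$.

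\begin{thebibliography}{99}\small

\bibitem{bmp} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{bhandari} J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{COLT}, 2018. arXiv:1806.02450.

\bibitem{cambus} M. Cambus and D. Melnyk. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741, 2023.

\bibitem{doan} T. T. Doan, S. T. Maguluri and J. Romberg. Finite-time performance of distributed temporal-difference learning with linear function approximation. \emph{SIAM Journal on Mathematics of Data Science}, 3, 2021.

\bibitem{dolev} D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark and W. E. Weihl. Reaching approximate agreement in the presence of faults. \emph{Journal of the ACM}, 33, 1986.

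\bibitem{resist} C. Fang, R. Dixit, W. U. Bajwa and M. G\"urb\"uzbalaban. RESIST: Resilient decentralized learning using consensus gradient descent. arXiv:2502.07977, 2025.

\bibitem{haque} S. U. Haque and S. T. Maguluri. Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704, 2024.

\bibitem{ky} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE Journal on Selected Areas in Communications}, 31, 2013.

\bibitem{lee} H. Lee and D. Panagou. Fully Byzantine-resilient multi-agent reinforcement learning. arXiv:2609.25701, 2026.

\bibitem{lp} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

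\bibitem{lin} Y. Lin, V. Gupta and J. Liu. Finite-time error bounds for distributed linear stochastic approximation. arXiv:2111.12665, 2021.

\bibitem{mitra} A. Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476, 2024.

\bibitem{srikant} R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. In \emph{COLT}, 2019. arXiv:1902.00923.

\bibitem{su} L. Su and N. Vaidya. Byzantine multi-agent optimization: Part II. arXiv:1507.01845, 2015.

\bibitem{sutton} R. S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3, 1988.

\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 1997.

\bibitem{vaidya} N. Vaidya. Matrix representation of iterative approximate Byzantine consensus in directed graphs. arXiv:1203.1888, 2012.

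\bibitem{vtl} N. Vaidya, L. Tseng and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In \emph{PODC}, 2012. arXiv:1201.4183.

\bibitem{wcl} Z. Wu, T. Chen and Q. Ling. Byzantine-resilient decentralized stochastic optimization with robust aggregation rules. arXiv:2206.04568, 2022.

\bibitem{wu} Z. Wu, H. Shen, T. Chen and Q. Ling. Byzantine-resilient decentralized TD learning with linear function approximation. arXiv:2009.11146, 2020. A journal version appeared in \emph{IEEE Transactions on Signal Processing}, 2021; all our comparisons refer to the arXiv text.

\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

The two appendices justify Remarks~\ref{rem:sigma} and~\ref{rem:mu}. They are not used in the proofs above.

\section{The Smallest Singular Value Does Not Give the Rate}\label{app:sigma}

Take two honest agents linked in both directions, no Byzantine agents, $q_n=0$, and zero rewards. Let the chain on $\mathbb Z/64\mathbb Z$ stay put or advance by one, each with probability $\frac12$. Set
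\[
a=\pi/32,\qquad \bph(s)=(\cos as,\ \sin as)^\top,\qquad \gamma=\cos a,\qquad \lambda=0,\qquad \eta=1 .
\]
All assumptions hold, with $\delta=0$ and $\thinf=\bm0$. At step $k$ both agents hold $\mathbf J^k\bth^0$, where $\mathbf J^0=\bI$ and $\mathbf J^{k+1}=(\bI+\eta_k\bA^k)\mathbf J^k$.

Let $\mathbf R$ be the rotation by $a$. The stationary distribution is uniform and $\sum_s\rho(s)\bph(s)\bph(s)^\top=\frac12\bI$, so
\[
\bA^*=\tfrac\gamma4(\bI+\mathbf R^\top)-\tfrac12\bI .
\]
This is a scalar multiple of a rotation, with off-diagonal entries $\pm\frac14\cos a\sin a$ and norm at most $1$. Since $\tan a<\frac18$, the exponent $\epsilon=\sigma_{\min}/2$ satisfies
\[
\sin^2a<\tfrac18\cos a\sin a\le\epsilon\le\tfrac12 .
\]
Suppose that \eqref{eq:main} held with this $\epsilon$ and some constants. Applying it to $\bth^0=(1,0)^\top$ and $\bth^0=(0,1)^\top$, with a common large $k^0$, would give $\E\|\mathbf J^k\|_F^2=O(k^{-\epsilon})$ as $k\to\infty$.

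However, $\bA^k$ has rank one, so on every sample path
\[
\det(\bI+\eta_k\bA^k)=1+\eta_k\big(\gamma\,\bph(s^{k+1})^\top\bph(s^k)-1\big)\ge1-\frac{\sin^2a}{k+k^0}.
\]
Hence $\|\mathbf J^k\|_F^2\ge2\det\mathbf J^k\ge c\,(k+k^0)^{-\sin^2a}$ for a deterministic $c>0$. This contradicts $\epsilon>\sin^2a$.

\section{The Original Consensus Parameter}\label{app:mu}

The proof in \cite{wu} uses $\mu=(1-\mu_0^{\tau H})^{2/(\tau H)}$. Here $H=\prod_n\binom{N_n}{q_n}$ counts the reduced graphs in Assumption~\ref{as:graph}, $\tau\ge1$ bounds the lengths of the paths required there, and
\[
\mu_0=\min_{n\in\cN}\frac1{M_n}\min\Big\{\frac{N_n+B_n-3q_n}{N_n-2q_n},\ \frac{(M_n-1)(q_n-B_n)}{(N_n-q_n)^2}\Big\}\le\alpha .
\]
If $q_n=B_n$ for some $n$, this formula gives $\mu=1$, and no positive step size satisfies \eqref{eq:steps}. Theorem~\ref{thm:consensus} still applies, with $\mu=1-\alpha^{2N}$.

Otherwise $q_n\ge1$ and $N_n\ge4$ for all $n$, so $\tau H\ge4^N\ge2N$. Then $1-\mu\le\mu_0^{\tau H}\le\alpha^{2N}$, and the original $\mu$ lies in our range.

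\end{document}
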